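# Minimax Rate for Optimal Transport Regression with Heavy-Tailed Error Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal transport regression, the response distribution is obtained from the covariate distribution by an unknown monotone map followed by a random monotone error map. For bounded error maps the minimax rate is $N^{-1/3}$. We determine the minimax rate under an arbitrary integrable bound on the tails of the error map, and show that a single tuning-free estimator attains it. The cube-root rate survives exactly when the bound lies in the Lorentz space $L^{3/2,2}$. In particular, $3/2$ moments suffice and no smaller number does. Fréchet least squares needs two moments, and we find its exact rate when there are fewer.

**Contents.** 1. Introduction · 2. Regularity Conditions · 3. Minimax Rate · 4. Rate of Fréchet Least Squares · 5. Appendix: Assouad's Method and Isotonic Projections

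## 1. Introduction

Regression of one probability distribution on another can be formulated in the tangent bundle of Wasserstein space [1], or directly through transport maps. Ghodrati and Panaretos [5] introduced the second approach, and proved that Fréchet least squares converges at rate $N^{-1/3}$ when the error maps take values in a compact interval. In [6] they obtained a matching lower bound by embedding Gaussian isotonic regression in the model. There they allow unbounded error maps, subject only to a condition on the mean, and state that the upper bound is unaffected. This note asks how heavy the tails of the error map can actually be, and what replaces $N^{-1/3}$ when they are heavier.

Let $\Omega=[0,1]$ and let $\mathcal T$ be the set of non-decreasing maps $\Omega\to\Omega$. One observes pairs of probability measures related by
$$\nu_i=T_{\epsilon_i}\#(T_0\#\mu_i),\qquad i=1,\dots,N,\tag{1}$$
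where $T_0\in\mathcal T$ is unknown and the $T_{\epsilon_i}$ are random non-decreasing maps whose mean is the identity. The covariates have law $P_M$, and errors are measured in $L^2(Q)$, where $Q=\mathbb E\mu_1$. The Fréchet-least-squares estimator $\hat T_N$ minimises $\sum_i d^2_{\mathcal W}(T\#\mu_i,\nu_i)$ over $\mathcal T$.

The link with isotonic regression suggests that two moments are needed. Zhang [17] proved the cube-root rate for isotonic least squares under finite variance; see [7, 10] for random designs and heteroscedastic errors. With $p<2$ moments, the general bound of Han and Wellner [8] has exponent $(p-1)/(2p)$. However, in model (1) the *error* is monotone too, and this lowers the threshold. Under a bound on the $p$-th moment, we obtain the following exact rates.

| | $1<p\le 3/2$ | $3/2\le p\le 2$ | $p\ge2$ |
|---|---|---|---|
| Minimax rate | $N^{-(p-1)/p}$ | $N^{-1/3}$ | $N^{-1/3}$ |
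| Fréchet least squares | $N^{-3(p-1)/(4p)}$ | $N^{-(p-1)/(2p-1)}$ | $N^{-1/3}$ |

The first row is a special case of a formula valid for every tail bound (Theorem 3.1). For $p<2$ it is unattainable without monotonicity of the error (Remark 3.3). The second row shows that the upper bound asserted in [6] needs an additional moment condition.

The optimal estimator dichotomises the responses at every threshold, fits each threshold separately, and integrates the fits. For Dirac covariates these fits form the isotonic distributional regression of [3, 12, 9], so the construction is not new in that case. Rates for the fitted distribution functions are given in [12, 11], but they do not control the mean under heavy tails. Our main tool is that the errors of two isotonic fits with very different signal-to-noise ratios are almost orthogonal, however dependent their data may be (Lemma 5.6).

## 2. Regularity Conditions

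We work in the setting of [6].

**Assumption 2.1.** The covariates $\mu_i$ are i.i.d. with an arbitrary law $P_M$ on $\mathcal W_2(\Omega)$.

**Assumption 2.2.** The error maps $T_{\epsilon_i}:\Omega\to\mathbb R$ are i.i.d., jointly measurable, non-decreasing and independent of the covariates, and $\mathbb ET_{\epsilon_i}(x)=x$ for all $x\in\Omega$.

**Assumption 2.3.** The map $T_0$ is non-random and belongs to $\mathcal T$.

In [6] the mean condition is imposed almost everywhere. By monotonicity, this differs from our version only at the endpoints of $\Omega$.

The law of the error map is unknown, and we restrict only its tails. An *envelope* is a non-increasing function $q:(0,1]\to[1,\infty)$ with $A_q:=\int_0^1q<\infty$. Among the laws satisfying Assumption 2.2, define two classes by
$$\begin{aligned}\mathcal E(q):&\quad \mathbb P\{|T_\epsilon(x)-x|>q(u)\}\le u\quad\text{for all }x,u,\\ \mathcal M_p:&\quad (\mathbb E|T_\epsilon(x)-x|^p)^{1/p}\le 2\quad\text{for all }x.\end{aligned}$$
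The normalisation $q\ge1$ ensures that $\mathcal E(q)$ contains the $\Omega$-valued error maps of [5]. The constant $2$ is chosen for convenience.

If $\|q\|_p\le2$, then $\mathcal E(q)\subset\mathcal M_p$. In the other direction, monotonicity gives
$$\sup_x|T_\epsilon(x)-x|\le Z:=1+\max\{|T_\epsilon(0)|,|T_\epsilon(1)-1|\}.\tag{2}$$
So every error law has an envelope, namely $q_Z(u)=\inf\{z\ge1:\mathbb P(Z>z)\le u\}$. For laws in $\mathcal M_p$ it satisfies $\|q_Z\|_p\le5$.

For a class $\mathcal C$ of error laws, put
$$R_N(\hat T,\mathcal C)=\sup\mathbb E\|\hat T-T_0\|_{L^2(Q)},\qquad R_N(\mathcal C)=\inf_{\hat T}R_N(\hat T,\mathcal C).$$
The supremum is over $P_M$, $T_0$ and the error law in $\mathcal C$, and the infimum is over all estimators. The norm is not squared, as in the proof of the lower bound in [6].

Below, $c$ and $C$ are positive absolute constants, $\|\cdot\|$ is the Lebesgue $L^2(0,1)$ norm, and $[z]_0^1$ is the truncation of $z$ to $[0,1]$.

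## 3. Minimax Rate

Put $Y_i=T_{\epsilon_i}\circ T_0$ and $Q_N=N^{-1}\sum_i\mu_i$. Since $Y_i$ is non-decreasing, the quantile functions satisfy $F_{\nu_i}^{-1}=Y_i\circ F_{\mu_i}^{-1}$ a.e. Hence $Y_i$ is observed $\mu_i$-a.e., and $d_{\mathcal W}^2(T\#\mu_i,\nu_i)=\int(T-Y_i)^2d\mu_i$.

For bounded functions $V_1,\dots,V_N$, let $\operatorname{Iso}(V)$ be the non-decreasing function $g$ that minimises $\sum_i\int(V_i-g)^2d\mu_i$. Then $\hat T_N=[\operatorname{Iso}(Y)]_0^1$. Define instead
$$\hat S_t=\operatorname{Iso}(\mathbf 1\{Y>t\}),\qquad \tilde T_N=\Big[\int_0^\infty\hat S_t\,dt-\int_{-\infty}^0(1-\hat S_t)\,dt\Big]_0^1 .$$
Thus $\hat S_t$ is the Fréchet-least-squares fit to the Bernoulli responses $\mathbf 1_{(t,\infty)}\#\nu_i$. Both estimators are determined $Q_N$-a.e., and our results hold for any measurable choice of versions in $\mathcal T$.

**Theorem 3.1.** *For an envelope $q$, let*
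$$r_N(q)=N^{-1/3}\Big(\int_{1/N}^1q(u)^2u^{1/3}\,du\Big)^{1/2}+\int_0^{1/N}q(u)\,du .$$
*Under Assumptions 2.1–2.3, for every $q$ and every $N\ge1$,*
$$\frac{c}{A_q}\,r_N(q)\le R_N(\mathcal E(q))\le R_N(\tilde T_N,\mathcal E(q))\le C\,r_N(q).$$

**Corollary 3.2.** *Under the same assumptions:*

1. *$R_N(\mathcal E(q))=O(N^{-1/3})$ if and only if $\int_0^1q(u)^2u^{1/3}du<\infty$, that is, $q\in L^{3/2,2}$.*
2. *For $q(u)=u^{-2/3}$, the minimax rate is $N^{-1/3}\sqrt{\log N}$.*
3. *For $p\ge1$, $R_N(\mathcal M_p)\asymp N^{-\min\{1/3,\,1-1/p\}}$, and $\tilde T_N$ attains this rate.*

The rate $N^{-(1-1/p)}$ is that of estimating a scalar mean from $p\le2$ moments [2]. Part 3 might therefore suggest that the problem is only as hard as the harder of bounded isotonic regression and scalar mean estimation. Part 2 shows otherwise: under tails of order $t^{-3/2}$, both of those problems have rate $N^{-1/3}$.

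*Proof of Theorem 3.1.* Errors that occur with probability $u$ form an isotonic problem with effective sample size $Nu$, which can be resolved down to the spatial scale $(Nu)^{-1/3}$. In both bounds we show that the contributions of different scales add in squares.

**Lower bound.** As in [6], take $\mu_i=\delta_{X_i}$ with $X_i$ uniform, so that $Q$ is Lebesgue measure.

Let $\psi$ vanish outside $[0,1]$ and interpolate linearly the values $0,1,-2,1,0$ at $0,\frac14,\frac12,\frac34,1$. It is orthogonal to affine functions, with $|\psi'|\le12$ and $\|\psi\|^2=2/3$. Put $\psi_{lj}(x)=4^{-l}\psi(4^lx-j)$, where $j=0$ if $l=0$, and $4^{l-1}\le j<2\cdot4^{l-1}$ if $l\ge1$. These functions are mutually orthogonal, because each is affine on the support of every finer one. For $\theta_{lj}\in\{0,1\}$ let
$$f_l(x)=x+\tfrac1{24}\sum_j\theta_{lj}\psi_{lj}(x).$$
Each $f_l$ is a bijection of $\Omega$ with slope in $[\frac12,\frac32]$. For $l\ge1$ it is the identity outside $[\frac14,\frac12]$.

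Let $u_l=64^l/(2N)$, and let $L$ be the first index with $u_L\ge1$. Partition $(0,1]$ into $G_0=(0,u_0]$ and $G_l=(u_{l-1},u_l\wedge1]$ for $1\le l\le L$. Put $b_l=\int_{G_l}q$. With $U,U'$ independent and uniform, define
$$Y(x)=\frac{q(U)}{A_q}\,\mathbf 1\{U'\le f_l(x)\}\quad\text{on }\{U\in G_l\},\qquad T_\theta=\mathbb EY=\frac1{A_q}\sum_{l=0}^Lb_lf_l .$$
Since $\sum_lb_l=A_q$, the map $T_\theta$ is an increasing bijection of $\Omega$. Therefore $T_\epsilon=Y\circ T_\theta^{-1}$ satisfies Assumption 2.2. Both $T_\epsilon(x)$ and $x$ lie in $[0,q(U)]$, so the law of $T_\epsilon$ belongs to $\mathcal E(q)$.

With $T_0=T_\theta$, each observation is a fixed function of the triple $(X,U,\mathbf 1\{Y(X)>0\})$. Flipping $\theta_{00}$ affects a triple only if $U\le u_0$, so it changes the law of $N$ triples by at most $1/2$ in total variation. For $a,b\in[\frac14,\frac12]$, the Kullback–Leibler divergence between Bernoulli laws with parameters $a,b$ is at most $\frac{16}3(a-b)^2$. Flipping $\theta_{lj}$ with $l\ge1$ therefore gives divergence at most
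$$Nu_l\cdot\tfrac{16}{3}\cdot 24^{-2}\cdot\tfrac23\,64^{-l}\le\tfrac12,$$
and total variation at most $1/2$ by Pinsker's inequality. Lemma 5.1, applied to the functions $b_l\psi_{lj}/(24A_q)$, yields
$$R_N(\mathcal E(q))\ge \frac c{A_q}\Big(\sum_{l=0}^L16^{-l}b_l^2\Big)^{1/2}.$$
Now $b_0\ge\frac12\int_0^{1/N}q$. For $l<L$ we have $b_l\ge\frac12u_lq(u_l)$ and $16^{-l}=(2Nu_l)^{-2/3}$, so
$$16^{-l}b_l^2\ge cN^{-2/3}u_l^{4/3}q(u_l)^2\ge cN^{-2/3}\int_{G_{l+1}}q(u)^2u^{1/3}du .$$
Summing over $l$ proves the lower bound.

**Upper bound.** Condition on the covariates. We first transfer the isotonic fit to the unit interval, in notation that is also used in Sections 4 and 5.

Let $\chi$ be the quantile function of $Q_N$, and let $w_i=N^{-1}(d\mu_i/dQ_N)\circ\chi$. Then $\sum_iw_i=1$ a.e. and $\int_0^1w_i=1/N$. For i.i.d. random functions $V_i$ with bounded paths and $\mathbb EV_1\in\mathcal T$, put
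$$y=\sum_iw_i\cdot(V_i\circ\chi),\qquad f=(\mathbb EV_1)\circ\chi,\qquad W(v)=\int_0^v(y-f).\tag{3}$$
Let $\hat f$ be the right derivative of the greatest convex minorant of $v\mapsto\int_0^vy$. This is the $L^2$ projection of $y$ onto the non-decreasing functions [14]. The criterion defining $\operatorname{Iso}(V)$ equals $N\|y-g\circ\chi\|^2$ up to an additive constant. On any open interval where $\chi$ is constant, so is $y$, and hence so is $\hat f$. It follows that $\operatorname{Iso}(V)\circ\chi=\hat f$ a.e. We write
$$e=[\hat f]_0^1-f.\tag{4}$$

Let $S_t(x)=\mathbb P\{Y_1(x)>t\}$. This is non-decreasing in $x$ *because the error map is monotone*, and
$$T_0=\int_0^\infty S_t\,dt-\int_{-\infty}^0(1-S_t)\,dt.$$
Put $t_0=0$, $t_k=2q(2^{-k})$ for $k\ge1$, and $H_k=[t_k,t_{k+1})$. Since $q\ge1$, we have $S_t\le2^{-k}$ for $t\ge t_k$. If $\sup_kt_k<\infty$, then almost surely $\hat S_t=S_t=0$ beyond that value.

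For $t\in H_k$, apply (3) and (4) to $V_i=2^k\mathbf 1\{Y_i>t\}$. These functions are non-negative, have mean in $\mathcal T$, and have variance at most $N/n_k$, where $n_k=N2^{-k}$. Writing $e_t$ for $e$ and $g_t$ for $(\hat f-1)_+$, we have
$$(\hat S_t-S_t)\circ\chi=2^{-k}(e_t+g_t).$$
Let $\kappa=\lfloor\log_2N\rfloor$ and $a_k=t_{k+1}2^{-k}n_k^{-1/3}$. By Lemma 5.6(b),
$$\mathbb E\Big\|\sum_{k\le\kappa}2^{-k}\int_{H_k}e_t\,dt\Big\|^2\le C\sum_{k,l\le\kappa}a_ka_l2^{-|k-l|/24}\le C\sum_{k\le\kappa}a_k^2 .$$
By Lemma 5.6(c) and the Cauchy–Schwarz inequality,
$$\sum_{k\le\kappa}2^{-k}\int_{H_k}\mathbb E\|g_t\|\,dt\le C\sum_{k\le\kappa}a_kn_k^{-1/15}\le C\Big(\sum_{k\le\kappa}a_k^2\Big)^{1/2}.$$
For $k>\kappa$ we use $\mathbb E\|e_t+g_t\|\le C$, which follows from $|e_t|\le1$ and Lemma 5.6(c). These indices contribute at most
$$C\sum_{k>\kappa}2^{-k}q(2^{-k-1})\le C\int_0^{1/N}q .$$
Finally,
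$$\sum_{k\le\kappa}a_k^2\le CN^{-2/3}\int_{1/(4N)}^1q(u)^2u^{1/3}du\le Cr_N(q)^2,$$
where we used $q\le4N\int_0^{1/N}q$ on $[1/(4N),1/N]$.

Negative thresholds are handled identically, using the indicators $\mathbf 1\{Y_i\le t\}$ and the reflection $v\mapsto1-v$. Truncation to $[0,1]$ can only reduce the error, so $\mathbb E\|\tilde T_N-T_0\|_{L^2(Q_N)}\le Cr_N(q)$. Since $r_N(q)\ge r_N(1)\ge cN^{-1/3}$, Lemma 5.2 allows us to replace $Q_N$ by $Q$. ∎

*Proof of Corollary 3.2.* By Cauchy–Schwarz, $\int_0^{1/N}q\le CN^{-1/3}(\int_0^1q^2u^{1/3}du)^{1/2}$, which gives part 1. Part 2 is a direct computation.

For part 3, first let $p\le3/2$. From $q(u)\le\|q\|_pu^{-1/p}$ we get
$$\int_{1/N}^1q^2u^{1/3}du\le\|q\|_p^{2-p}\int_{1/N}^1q^pu^{4/3-2/p}du\le\|q\|_p^2N^{2/p-4/3}.$$
Together with Hölder's inequality, this gives $r_N(q)\le2\|q\|_pN^{1/p-1}$. Taking $q=q_Z$ proves the upper bound, since $\tilde T_N$ does not depend on $q$. For larger $p$, use $\mathcal M_p\subset\mathcal M_{3/2}$.

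For the lower bound, use the envelope $q\equiv1$ and the envelope equal to $N^{1/p}$ on $(0,1/N]$ and to $1$ elsewhere. Both satisfy $A_q\le\|q\|_p\le2$. ∎

**Remark 3.3.** If $T_\epsilon$ is not required to be monotone, a standard construction shows that for $1<p<2$ no estimator improves on $N^{-(p-1)/(2p-1)}$. Take uniform Dirac covariates, $m=\lceil N^{(p-1)/(2p-1)}\rceil$ and $B\sim\mathrm{Bernoulli}(m/(2N))$. On the cell $[j/m,(j+1)/m)$ let the response be $j/m+\theta_jBN/m^2$, with $\theta_j\in\{0,1\}$. Its mean $(j+\theta_j/2)/m$ is strictly increasing in $j$, and the error has $L^p$ norm at most $2$. Flipping one $\theta_j$ changes the law of the sample by at most $1/2$ in total variation. Lemma 5.1 gives risk at least $1/(16m)$.

## 4. Rate of Fréchet Least Squares

We now show that $\hat T_N$ does not share this robustness. In this section constants may depend on $p$.

**Theorem 4.1.** *For every $p>1$,*
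$$R_N(\hat T_N,\mathcal M_p)\asymp N^{-\beta(p)},\qquad\beta(p)=\min\Big\{\frac13,\ \frac{p-1}{2p-1},\ \frac{3(p-1)}{4p}\Big\}.$$
*In particular, $\hat T_N$ is rate optimal over $\mathcal M_p$ if and only if $p\ge2$.*

**Theorem 4.2.** *We have $R_N(\hat T_N,\mathcal E(q))=O(N^{-1/3})$ if and only if $\int_0^1q^2<\infty$. Moreover, let $\mu_i=\delta_{X_i}$ with $X_i$ uniform, $T_0=\mathrm{id}$, and $T_\epsilon(x)=x+\xi$, where $\xi$ is any fixed centred variable with infinite variance. Then $N^{1/3}\|\hat T_N-T_0\|\to\infty$ in probability.*

The models in Theorem 4.2 satisfy all the assumptions of [6].

*Proof of Theorem 4.1.* **Upper bound.** Apply (3) and (4) to $V_i=Y_i$. By Lemma 5.2 it suffices to bound $\mathbb E\|e\|$ given the covariates. For $p\ge2$ this is Lemma 5.6(a).

Let $p<2$, and let $\Lambda(s)$ be the Lebesgue measure of $\{|e|>s\}$. By Lemma 5.3 and Markov's inequality, Lemma 5.5 applies with $\phi(z)=C(Nz)^{1-p}s^{-p}$. It gives
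$$\mathbb E\Lambda(s)\le CN^{1-p}s^{1-2p},\qquad\text{and, if }p<\tfrac32,\qquad\mathbb E\Lambda(s)^{1/2}\le CN^{1-p}s^{1/2-2p}.\tag{5}$$

If $p>3/2$, then
$$\mathbb E\|e\|^2\le\tau^2+\int_\tau^12s\,\mathbb E\Lambda(s)\,ds\le\tau^2+CN^{1-p}\tau^{3-2p},$$
and we take $\tau=N^{-(p-1)/(2p-1)}$.

If $p<3/2$, use $\|e\|\le\||e|\wedge\tau\|+\int_\tau^1\Lambda(s)^{1/2}ds$. By (5),
$$\mathbb E\|e\|\le C(N^{1-p}\tau^{3-2p})^{1/2}+CN^{1-p}\tau^{3/2-2p}.$$
For $\tau=N^{-(p-1)/(2p)}$, both terms are of order $\tau^{3/2}=N^{-3(p-1)/(4p)}$.

If $p=3/2$, fix $s$ and let $Z_i$ be as in (2). Split $Y_i-T_0$ into its parts on $\{Z_i\le Ns^2\}$ and on $\{Z_i>Ns^2\}$, and centre each part. Apply Lemma 5.3 to them with exponents $7/4$ and $5/4$ respectively. The quantity $M_I$ in that lemma is subadditive in $W$, so Lemma 5.5 gives
$$\mathbb E\Lambda(s)\le C\,\mathbb E\big[N^{-3/4}s^{-5/2}Z^{7/4}\mathbf 1\{Z\le Ns^2\}+N^{-1/4}s^{-3/2}Z^{5/4}\mathbf 1\{Z>Ns^2\}\big].$$
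Multiplying by $2s$ and integrating yields $\mathbb E\|e\|^2\le CN^{-1/2}\,\mathbb EZ^{3/2}\le CN^{-1/2}$.

**Lower bound.** By Corollary 3.2 we may assume that $p<2$ and that $N$ is large. Take uniform Dirac covariates, $T_0=\mathrm{id}$, and $T_\epsilon(x)=x+a(B-\pi)$ with $B\sim\mathrm{Bernoulli}(\pi)$. Write $a=3N\delta^2$, and suppose that
$$a^p\pi\le1,\qquad a\pi\le\delta/4,\qquad\delta\to0,\qquad N\delta^2\to\infty.\tag{6}$$
The error law is then in $\mathcal M_p$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one every interval of length $\delta$ contains at most $3N\delta$ of the $X_j$.

On that event, suppose that $B_i=1$ and $X_i\le\frac12$. For every $b\ge X_i$,
$$\sum_{X_i\le X_j\le b}\big\{Y_j(X_j)-(X_i+\delta-a\pi)\big\}=\sum_{X_i\le X_j\le b}(aB_j+X_j-X_i-\delta)\ge a-3N\delta^2=0.$$
By the max–min formula [14], the isotonic fit at $X_i$ is at least the smallest average of the responses over an interval $[X_i,b]$. Hence $\hat T_N(X_i)\ge X_i+3\delta/4$, and by monotonicity
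$$\hat T_N(x)-x\ge\delta/2\quad\text{on }[X_i,X_i+\delta/4].$$

We make two choices satisfying (6).

- Take $a=N^{1/p}$ and $\pi=1/N$. An index $i$ as above exists with probability at least $1-\exp(-1/2)$. The risk is therefore at least $c\delta^{3/2}\asymp N^{-3(p-1)/(4p)}$.
- Take $\delta=N^{-(p-1)/(2p-1)}$ and $\pi=1/(12N\delta)$. For each $x\in[\frac14,\frac12]$, such an index with $X_i\in[x-\delta/4,x]$ exists with probability at least $1-\exp(-1/48)$. The risk is therefore at least $\int\mathbb E|\hat T_N-T_0|\ge c\delta$. ∎

*Proof of Theorem 4.2.* If $\int q^2<\infty$, apply Lemma 5.6(a) with $n=N/\int q^2$, and then Lemma 5.2. If $\int q^2=\infty$, then $\xi=\pm q(U)$, with $U$ uniform and an independent fair sign, defines an error law in $\mathcal E(q)$ with infinite variance. So it remains to prove the second statement.

Fix $\lambda\ge1$, and put $h=N^{-1/3}$ and $\ell=\lceil120\lambda N^{2/3}\rceil/N$. Use (3) with $V_i=Y_i$. Then $f=\chi$, and $NW$ is the linear interpolation of a random walk with steps distributed as $\xi$. Condition on a design with $\sup_v|\chi(v)-v|\le h$, an event whose probability tends to one.

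For large $N$, the interval $[\frac14,\frac34]$ contains at least $1/(7\ell)$ consecutive windows of length $3\ell$ with endpoints in $\mathbb Z/N$. Call a window *good* if $|\hat f(v)-v|\le\ell/3$ a.e. on it.

Within distance $h$ of a bad window there is a point $x$ with $|\hat T_N(x)-x|\ge\ell/4$. By monotonicity, $|\hat T_N-T_0|\ge\ell/8$ on an interval of length $\ell/8$ with endpoint $x$. No point lies in more than two of these intervals. So there are at most $1024\,\ell^{-3}\|\hat T_N-T_0\|^2$ bad windows. If $\|\hat T_N-T_0\|\le\lambda h$, at least half of the windows are therefore good. By Markov's inequality, it suffices to show that the probability of a window being good tends to zero uniformly.

Split a good window into consecutive intervals $I_1,I_2,I_3$ of length $\ell$. The function $D(v)=\int_0^v(\hat f-f)$ oscillates by at most $3\ell^2$ on the window, and $D\le W$. Since $\hat f$ is not constant in the interior of $I_1$ or of $I_3$, each of these contains a point where $D=W$. Hence
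$$\Big|\min_{I_3}W-\min_{I_1}W\Big|\le3\ell^2 .$$
This difference of minima is the increment of $W$ over $I_2$ plus an independent variable.

Esseen's inequality [4] states that, with $\xi'$ an independent copy of $\xi$,
$$\sup_z\mathbb P\{z\le\xi_1+\dots+\xi_n\le z+L\}\le\frac{CL}{\sqrt{n\,\mathbb E\min\{(\xi-\xi')^2,L^2\}}}.$$
Take $n=N\ell$ and $L=6N\ell^2$. Then $L/\sqrt n$ is bounded, $L\to\infty$, and $\mathbb E(\xi-\xi')^2=\infty$. So the bound tends to zero. ∎

## 5. Appendix: Assouad's Method and Isotonic Projections

We begin with the form of Assouad's lemma (see [15]) used above.

**Lemma 5.1.** *Let $T_\theta=T+\sum_j\theta_j\varphi_j$ for $\theta\in\{0,1\}^m$, with non-zero orthogonal $\varphi_j$, and let $\Sigma=\sum_j\|\varphi_j\|^2$. Suppose that flipping any one coordinate changes the law of the data by at most $1/2$ in total variation. Then every estimator satisfies $\max_\theta\mathbb E_\theta\|\hat T-T_\theta\|\ge\sqrt\Sigma/8$.*

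*Proof.* Let $\hat\theta_j\in\{0,1\}$ be nearest to $\langle\hat T-T,\varphi_j\rangle/\|\varphi_j\|^2$, and put $H=\sum_j\|\varphi_j\|^2\mathbf 1\{\hat\theta_j\ne\theta_j\}$. Then $\|\hat T-T_\theta\|\ge\sqrt H/2\ge H/(2\sqrt\Sigma)$. Under the uniform prior, each coordinate is wrong with probability at least $1/4$. ∎

The next lemma passes from the empirical norm to the population norm.

**Lemma 5.2.** *Every estimator $\hat T$ with values in $\mathcal T$ satisfies*
$$\mathbb E\|\hat T-T_0\|_{L^2(Q)}\le2\,\mathbb E\|\hat T-T_0\|_{L^2(Q_N)}+CN^{-1/3}.$$

*Proof.* Let $K=\lceil N^{2/3}\rceil$. Using the quantile function of $Q$, write $Q=\sum_{j=1}^KQ^j$, where $Q^j$ has mass $1/K$ and is carried by $\Omega_j=[x_{j-1},x_j]$, with $x_0\le\dots\le x_K$. Choose non-negative densities $\omega_j=dQ^j/dQ$ that vanish off $\Omega_j$ and satisfy $\sum_j\omega_j\le1$ everywhere.

For each $j$, the variables $\int\omega_j\,d\mu_i$ are i.i.d. in $[0,1]$ with mean $1/K$. By Chernoff's bound, $\int\omega_j\,dQ_N\ge1/(2K)$ for all $j$, except with probability at most $K\exp\{-N/(8K)\}\le CN^{-1/3}$. The loss is at most $1$ on the exceptional event.

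Put $\Delta=\hat T-T_0$ and $o_j=T_0(x_{j+1})-T_0(x_{j-1})$. For $x\in\Omega_j$ and $x'\in\Omega_{j+1}$, monotonicity gives $\Delta_+(x)\le\Delta_+(x')+o_j$. Off the exceptional event it follows that
$$\int\Delta_+^2\,dQ^j\le4\int\Delta_+^2\,\omega_{j+1}\,dQ_N+2o_j^2/K\qquad(j<K).$$
We have $\sum_jo_j^2\le2$, and the last block contributes at most $1/K$. Treating $\Delta_-$ symmetrically gives $\|\Delta\|^2_{L^2(Q)}\le4\|\Delta\|^2_{L^2(Q_N)}+10/K$. ∎

From now on the covariates are fixed, and the notation is that of (3) and (4). For a closed interval $I\subset[0,1]$ of length $|I|>0$, put
$$M_I=\sup\Big\{\frac{|W(b)-W(a)|}{|I|+b-a}:\ [a,b]\subset[0,1],\ [a,b]\cap I\ne\emptyset\Big\}.$$

**Lemma 5.3.** *Let $1<p\le2$ and $W(v)=\int_0^v\sum_iw_i\xi_i$, where the $\xi_i$ are independent centred random functions with $\mathbb E|\xi_i(v)|^p\le\sigma^p$ for all $v$. Then $\mathbb EM_I^p\le C_p\,\sigma^p(N|I|)^{1-p}$.*

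*Proof.* Draw $U_i$ with density $Nw_i$, independently of each other and of the $\xi_i$. For $v\in J=[\alpha,\beta]$,
$$W(v)-W(\alpha)=\mathbb E\Big[\frac1N\sum_i\xi_i(U_i)\mathbf 1\{\alpha<U_i\le v\}\,\Big|\,\xi_1,\dots,\xi_N\Big].$$
Given the $U_i$, the inner sum is a partial-sum process of independent centred variables. For such variables, $\mathbb E|\sum\zeta_i|^p\le2\sum\mathbb E|\zeta_i|^p$ by [16]. The expected number of $U_i$ in $J$ is $N|J|$. Jensen's and Doob's inequalities therefore give
$$\mathbb E\sup_{a,b\in J}|W(b)-W(a)|^p\le C_p\sigma^pN^{1-p}|J| .$$
The intervals $[a,b]$ that meet $I$ and satisfy $2^k|I|\le|I|+b-a<2^{k+1}|I|$ all lie in one interval of length at most $2^{k+2}|I|$. Summing over $k\ge0$ completes the proof. ∎

Part (a) of the next lemma is the usual consequence of the max–min formula, as used in [17]. Part (b) is a local analogue of Marshall's lemma [13].

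**Lemma 5.4.**

(a) *For $0\le a<v<b\le1$, we have $f(a+)-2M_{[a,v]}\le\hat f(v)\le f(b-)+2M_{[v,b]}$.*

(b) *For $[a,b]\subset I$, we have $|\int_a^b(\hat f-f)|\le5|I|M_I$.*

(c) *Let $J_k=[1-2^{-k},1]$, and let $\bar y_k$ be the average of $y$ on $J_k$. If $y\ge0$, then $(\hat f-1)_+\le\sum_{k\ge0}\min\{2\bar y_k,3M_{J_k}\}\mathbf 1_{J_k}$.*

*Proof.* Let $D(v)=\int_0^v(\hat f-f)$. By the definition of $\hat f$, we have $D\le W$, and the closed set $\mathcal K=\{D=W\}$ contains $0$ and $1$. On each interval of its complement $\hat f$ is constant, so $D$ is concave there.

Let $\alpha$ be the last point of $\mathcal K$ in $[0,v]$. For $b>v$, convexity of the minorant gives
$$\hat f(v)=\hat f(\alpha)\le\frac1{b-\alpha}\int_\alpha^by\le f(b-)+\frac{W(b)-W(\alpha)}{b-\alpha}.$$
This proves the upper bound in (a), and the lower bound follows by reflection. Taking $b=1$ and the index $k$ with $2^{-k-1}<1-\alpha\le2^{-k}$ proves (c).

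For (b), write $\ell=|I|$ and $M=M_I$. Let $\alpha\le a\le\alpha'$ be the nearest points of $\mathcal K$ on either side of $a$.

Suppose first that $a-\alpha<\ell$. If $a\in\mathcal K$, then $D(a)=W(\alpha)$. Otherwise concavity gives
$$D(a)\ge W(\alpha)+\frac{a-\alpha}{\alpha'-\alpha}\{W(\alpha')-W(\alpha)\}\ge W(\alpha)-2\ell M .$$
Also $D(b)\le W(b)\le W(\alpha)+3\ell M$.

Suppose next that $a-\alpha\ge\ell$. The slope of $D$ on $[a,\alpha']$ is at most $\{W(a)-W(\alpha)\}/(a-\alpha)\le2M$, so $D(b\wedge\alpha')-D(a)\le2\ell M$. If $\alpha'<b$, then also $D(b)-D(\alpha')\le W(b)-W(\alpha')\le2\ell M$.

In both cases $D(b)-D(a)\le5\ell M$. The same argument applied to $D(1-\cdot)$ and $W(1-\cdot)$ bounds $D(a)-D(b)$. ∎

**Lemma 5.5.** *Let $0<s\le1$ and $0<\gamma\le1$. Suppose that $\mathbb P(M_I>s/4)\le\phi(|I|)$ for all $I$, with $\phi$ non-increasing. Then the Lebesgue measure $\Lambda(s)$ of $\{|e|>s\}$ satisfies*
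$$\mathbb E\Lambda(s)^\gamma\le\frac6s\int_0^sz^{\gamma-1}\phi(z)\,dz .$$

*Proof.* Partition $(0,1)$ into $m=\lceil2/s\rceil$ possibly degenerate intervals, with endpoints $a_j\le b_j$, on each of which $f$ oscillates by at most $s/2$. Let $\Lambda_j^\pm$ be the measure of $\{\pm e>s\}\cap(a_j,b_j)$.

If $\Lambda_j^+>z$, then $\hat f(v)>f(b_j-)+s/2$ at some $v<b_j-z$, and hence at $b_j-z$. Lemma 5.4(a) then gives $M_{[b_j-z,b_j]}>s/4$. The same reasoning applies to $\Lambda_j^-$. Therefore
$$\mathbb E(\Lambda_j^\pm)^\gamma\le\Phi(b_j-a_j),\qquad\Phi(\ell):=\int_0^\ell z^{\gamma-1}\phi(z)\,dz .$$
Since $z\mapsto z^\gamma$ is subadditive and $\Phi$ is concave, $\mathbb E\Lambda(s)^\gamma\le2m\Phi(1/m)\le6\Phi(s)/s$. ∎

The last lemma gives the almost-orthogonality on which Theorem 3.1 rests.

**Lemma 5.6.** *Suppose that $\operatorname{Var}V_i(x)\le N/n$ for all $x$.*

(a) *If $n\ge1$, then $\mathbb E\|e\|^2\le Cn^{-2/3}$.*

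(b) *Let $e'$ arise in the same way from functions $V_i'$ with parameter $n'$, where $1\le n'\le n$. Whatever the dependence between the two families,*
$$\mathbb E|\langle e,e'\rangle|\le C(nn')^{-1/3}(n'/n)^{1/24}.$$

(c) *If $V_i\ge0$, then $\mathbb E\|(\hat f-1)_+\|\le C\min\{1,n^{-2/5}\}$ for every $n>0$.*

*Proof.* Lemma 5.3 gives $\mathbb EM_I^2\le C/(n|I|)$. Put $h=n^{-1/3}$, and let $\Pi_K$ be the orthogonal projection onto functions that are constant on each of $K$ equal cells. We show that $e$ is concentrated at scale $h$, in the sense that for all $K\ge1$,
$$\mathbb E\|\Pi_Ke\|^2\le Ch^2(Kh),\qquad\mathbb E\|e-\Pi_Ke\|^2\le Ch^2(Kh)^{-1/3}.\tag{7}$$

On a cell $I$, since $0\le f\le1$,
$$\int_{I\cap\{\hat f\le1\}}(\hat f-f)\le\int_Ie\le\int_{I\cap\{\hat f\ge0\}}(\hat f-f).$$
Both outer domains are intervals. Lemma 5.4(b) therefore gives $|\Pi_Ke|\le5M_I$ on $I$, which proves the first bound in (7).

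For the second, Markov's inequality gives
$$\mathbb P(M_I>s/4)\le\min\{1,C/(n|I|s^2)\}\le C(n|I|s^2)^{-5/6}.$$
By Lemma 5.5, $\mathbb E\Lambda(s)\le C(h/s)^{5/2}$. This also holds for $s>1$, where $\Lambda(s)=0$. Write $e=e_1+e_2$, where $e_1$ is $e$ truncated to $[-\tau,\tau]$. The total variation of $e_1$ is at most $2$, so $\|e_1-\Pi_Ke_1\|^2\le4\tau/K$. Moreover,
$$\mathbb E\|e_2\|^2\le\int_\tau^\infty2s\,\mathbb E\Lambda(s)\,ds\le Ch^{5/2}\tau^{-1/2}.$$
Choosing $\tau=h(Kh)^{2/3}$ completes the proof of (7).

Part (a) follows from (7) with $K=\lceil1/h\rceil$.

For (b), let $h'=n'^{-1/3}$ and $K=\lceil h^{-3/4}h'^{-1/4}\rceil$. We have $\langle e,e'\rangle=\langle\Pi_Ke,e'\rangle+\langle e,e'-\Pi_Ke'\rangle$. By Cauchy–Schwarz, (a) and (7),
$$\mathbb E|\langle e,e'\rangle|\le Chh'\{(Kh)^{1/2}+(Kh')^{-1/6}\}\le Chh'(h/h')^{1/8}.$$

For (c), note that $\mathbb E\bar y_k\le1$. Lemma 5.4(c) gives
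$$\mathbb E\|(\hat f-1)_+\|\le C\sum_{k\ge0}2^{-k/2}\min\{1,(2^k/n)^{1/2}\}.$$
Bounding the minimum by $1$, or by $(2^k/n)^{2/5}$, proves the claim. ∎
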